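# Activation Patterns are Unavoidable: Tight Running Time Lower Bounds for Convex Training of Two-layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pilanci and Ergen showed that a wide two-layer ReLU network with weight decay can be trained by a convex program indexed by the activation patterns of the data. For $n$ samples of fixed rank $r$, there are $O(n^{r-1})$ patterns. We prove that, under the Strong Exponential Time Hypothesis, no training algorithm is polynomially faster than listing them. The lower bound is $n^{r-1-o(1)}$ for every fixed $r\ge3$ and $(n/r)^{(1-o(1))(r-1)}$ for growing ranks $r=o(n)$, and it already applies to testing whether the zero network is optimal. At fixed rank, the exponent $r-1$ persists when the optimal value is needed only to inverse polylogarithmic relative error, and when the best neuron to add is needed only within a factor $n^{o(1)}$.

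## 1 Introduction

This paper shows that the number of activation patterns, which sets the size of the convex program of Pilanci and Ergen (2020), also limits the speed of every other method for the same training problem. The bounds assume the Strong Exponential Time Hypothesis (SETH). They come from an encoding of Boolean formulas in hyperplane arrangements that loses nothing in the exponent.

### 1.1 Related work and overview

Bach (2017) identified the search for one new neuron as the computational bottleneck of convex neural networks. Wang and Pilanci (2023) proved that regularized training is NP-hard to approximate within a small constant factor when the dimension is unbounded. Without regularization, Froese et al. (2022) excluded time $n^{o(r)}$ under the Exponential Time Hypothesis (ETH), and Froese and Hertrich (2023) proved NP-hardness in dimension two. These last two results rely on a prescribed width, so they do not apply in the convex regime.

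The closest earlier results concern zonotopes. Following Froese et al. (2025), Das et al. (2026) showed under ETH that maximizing the Euclidean norm over a zonotope has no $f(r)\,n^{o(r)}$ algorithm; see also Dewasurendra and Jayawardhana (2026). That problem is a special case of the dual constraint below. Such bounds leave the constant in the exponent unspecified, and they say nothing about any particular rank, such as $r=9$ for $3\times3$ filters. We obtain the exact exponent for the dual constraint at every fixed rank $r\ge3$, and the same lower bound for training.

Several ingredients are borrowed. Storing truth values as residues modulo primes goes back to Stockmeyer and Meyer (1973). Grouping variables into blocks is standard in reductions from SETH (Pătraşcu and Williams, 2010). Chen (2018) used Chinese remaindering to lower the dimension of hard inner product instances, and used quantum protocols to create gaps much as we use approximating polynomials. The additional observation here is that one linear form with small coefficients can read residues of several different coordinates at once.

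For data $X\in\mathbb R^{n\times r}$, labels $y\in\mathbb R^n$, weight decay $\beta>0$ and width $m\ge n+1$, the training problem is

$$p^*=\min_{\{u_j,\alpha_j\}_{j=1}^m}\ \frac12\Big\|\sum_{j=1}^m (Xu_j)_+\alpha_j-y\Big\|^2+\frac\beta2\sum_{j=1}^m\big(\|u_j\|^2+\alpha_j^2\big).\tag{1}$$

Unmarked norms are Euclidean. Pilanci and Ergen rewrite (1) as a second order cone program with two vectors for each pattern $1[Xu\ge0]$. The number of full-dimensional pattern regions is at most

$$P=2\sum_{i<r}\binom{n-1}{i},$$

and their running time at fixed rank is $O(n^{3r})$.

All our instances have rational entries of $O(\log n)$ bits. The reductions are deterministic, so the randomized form of SETH gives the same bounds for randomized algorithms.

## 2 Duality and Ridge Functions

The Neural Gauge of Pilanci and Ergen and its polar are

$$\gamma(\hat y)=\inf\Big\{\sum_j|\alpha_j|\|u_j\|:\sum_j(Xu_j)_+\alpha_j=\hat y\Big\},\qquad \gamma^\circ(v)=\max_{\|u\|\le1}|v^T(Xu)_+|.$$

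Rescaling neurons and applying Carathéodory's theorem, as in their paper, gives

$$p^*=\min_{\hat y}\ \tfrac12\|\hat y-y\|^2+\beta\gamma(\hat y).\tag{2}$$

Since $v^T\hat y\le\gamma^\circ(v)\gamma(\hat y)$, we have weak duality:

$$p^*\ge v^Ty-\tfrac12\|v\|^2\quad\text{whenever }\gamma^\circ(v)\le\beta.\tag{3}$$

Taking $v=y$ shows that the zero network is optimal if $\gamma^\circ(y)\le\beta$. Otherwise, a neuron attaining $\gamma^\circ(y)$, with its best output weight, gives

$$p^*\le\tfrac12\|y\|^2-\frac{(\gamma^\circ(y)-\beta)^2}{2\|X\|_F^2}.\tag{4}$$

Throughout, $D=r-1$. A *profile* is a continuous, compactly supported, piecewise linear function on $\mathbb R$. It comes with a finite set of *knots* that includes its breakpoints.

**Lemma 1.** *Let $H(z)=\sum_fG_f(a_f^Tz)$ be a finite sum on $\mathbb R^D$, where each $G_f$ is a profile, and let $\Omega>0$. For each $f$ and each knot $s$ of $G_f$, give $X$ the row $(\Omega a_f,-s)$, and let $v_{f,s}$ be the change in slope of $G_f$ at $s$. Put $u(z)=(z/\Omega,1)$. Then*

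$$v^T(Xu(z))_+=H(z)\qquad\text{and}\qquad\gamma^\circ(v)\le\sup|H|.$$

*Proof.* We have $G_f(\zeta)=\sum_sv_{f,s}(\zeta-s)_+$. Compact support gives $\sum_sv_{f,s}=\sum_ssv_{f,s}=0$, so each ReLU can be replaced by half the absolute value. At $u=(z/\Omega,\tau)$, the quantity $v^T(Xu)_+$ therefore equals $|\tau|H(z/\tau)$ if $\tau\ne0$, and $0$ if $\tau=0$. Finally, $|\tau|\le\|u\|$. ∎

### 2.1 A geometric insight: many assignments on few hyperplanes

A *$(k,\Delta)$-formula* is a CNF formula with nonempty clauses of at most $k$ literals, in which each variable occurs at most $\Delta$ times. We use SETH (Impagliazzo and Paturi, 2001) in the following form. It follows from the usual form by the sparsification lemma (Impagliazzo et al., 2001) and branching on frequent variables.

> For every $\sigma>0$ there are $k,\Delta$ such that satisfiability of $(k,\Delta)$-formulas on $N$ variables cannot be decided in time $O(2^{(1-\sigma)N})$.

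We identify the $2^N$ assignments with points of a grid in $\mathbb Z^D$ of side $B\approx2^{N/D}$. A tight reduction may use only about $B$ hyperplanes, although a clause can involve several coordinates. To see why this is possible, consider the form $5z_1+3z_2$. It takes only $O(B)$ values on the grid, yet it determines both $z_1\bmod3$ and $z_2\bmod5$. Any condition on these two residues is thus a union of $O(B)$ parallel lines.

A *test* is a pair $(a,A)$ with $a\in\mathbb Z^D\setminus\{0\}$ and $A\subseteq\mathbb Z$. A point $z$ *passes* it if $a^Tz\in A$.

**Lemma 2.** *Let $\Phi$ be a $(k,\Delta)$-formula on at most $Dtb$ variables. Suppose that $(2^{b+1},2^{b+2})$ contains at least $t+bk\Delta$ primes, and put*

$$B=2^{t(b+2)},\qquad Q=2^{k(b+2)}.$$

*In time $Q\,\mathrm{poly}(Dtb)$ one can construct $K\le D(1+\Delta tb)$ tests $(a_j,A_j)$, including the coordinate tests $(e_i,\mathbb Z)$, such that:*

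1. *$\|a_j\|_1\le Q$, and $A_j=-A_j$ is nonempty and has a period $q_j\le Q$.*
2. *If $\Phi$ is satisfiable, some $z^*\in\{0,\dots,B\}^D$ passes every test.*
3. *If $\Phi$ is unsatisfiable, no point of $\mathbb Z^D$ passes every test.*

The proof is in Section 5. By Chebyshev's estimates, the interval contains at least a constant times $2^b/b$ primes.

To pass from integer points to real points, put

$$R=QB,\qquad\omega=\frac1{2Q},\qquad T_Y(s)=\big(1-\mathrm{dist}(s,Y)/\omega\big)_+$$

for finite $Y\subset\mathbb Z$. Suppose every coordinate of $z\in\mathbb R^D$ is at distance less than $\omega$ from an integer, and let $z'$ be its rounding. If $\mathrm{dist}(a_j^Tz,A_j)<\omega$, then $\mathrm{dist}(a_j^Tz',A_j)<(1+Q)\omega\le1$, so $z'$ passes test $j$. Consequently, for unsatisfiable $\Phi$ and any finite sets $Y_j\subseteq A_j$,

$$0\le\sum_{j=1}^KT_{Y_j}(a_j^Tz)\le K-1\qquad\text{for all }z\in\mathbb R^D.\tag{5}$$

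## 3 A Tight Lower Bound at Every Rank

Call an integer function $r=r(n)\ge3$ *admissible* if $r(n)=o(n)$, $r(n)\le r(n+1)\le r(n)+1$, and $r(n)$ is computable in time $\mathrm{polylog}(n)$. Every constant $r\ge3$ is admissible.

**Theorem 1.** *Assume SETH, let $r(n)$ be admissible, and let $\varepsilon>0$. Given $X\in\mathbb Q^{n\times r}$, $y\in\{-1,1\}^n$ and $\beta>0$, no algorithm with running time*

$$O\big((n/r)^{(1-\varepsilon)(r-1)}\big)$$

*can decide whether the zero network is optimal for (1). No such algorithm can compute $p^*$ to additive error $n^{-8}$.*

**Remark 3.1.** For $r=o(n)$ we have $P=(n/r)^{(1+o(1))(r-1)}$, so the theorem excludes time $P^{1-\varepsilon}$. At fixed rank, $\gamma^\circ$ can be evaluated in $O(n^{r-1})$ arithmetic operations (Appendix A.3), so $r-1$ is the exact exponent of the optimality test. For computing $p^*$ we prove only the lower bound.

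**Remark 3.2.** The separable convolutional model of Pilanci and Ergen contains (1) as the case of one patch per image. Training it therefore takes time $n^{8-o(1)}$ for $3\times3$ filters, and $n^{26-o(1)}$ if there are three color channels. The bound for the optimality test also holds for the hinge and logistic losses (Appendix A.4).

**Remark 3.3.** At fixed rank there is evidence beyond SETH. An $O(n^{r-1-\varepsilon})$ optimality test for any one $r\ge3$ would solve Max-$k$-SAT, for every $k$, in time $2^{(1-\varepsilon/(r-1)+o(1))N}$, where we take $\varepsilon<1$.

Theorem 1 and Remark 3.3 are proved in Section 5.

## 4 Approximate Training

The instances behind Theorem 1 have a small gap. We next show that the exponent survives much coarser accuracy.

### 4.1 The training objective and the Neural Gauge

**Theorem 2.** *Assume SETH. For every fixed $r\ge3$ and $\varepsilon>0$ there is a constant $C$ such that no $O(n^{r-1-\varepsilon})$-time algorithm approximates $p^*$ within a factor $1+(\log n)^{-C}$. The same holds for the minimum interpolation norm $\gamma(y)$.*

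In particular, relative error $\eta$ cannot be achieved in time $n^{r-1-\varepsilon}\mathrm{poly}(1/\eta)$. This covers all methods that sample or adaptively select patterns.

The difficulty in the proof is that the reduction must write down the outputs of a good network without knowing the satisfying assignment stored in it. We add neurons of small total weight that hide the assignment from every sample (Appendix A.1).

### 4.2 Adding a single neuron

Conditional gradient methods add a neuron that attains $\gamma^\circ(v)$ for the current residual $v$. This step is hard even up to a polynomial factor.

**Theorem 3.** *Assume SETH. For every fixed $r\ge3$ and $\varepsilon>0$ there is $\delta>0$ such that no $O(n^{r-1-\varepsilon})$-time algorithm approximates $\gamma^\circ(v)$ within a factor $n^\delta$.*

A given neuron can be evaluated in linear time, so finding one within this factor of the best is equally hard. The proof is in Appendix A.2.

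## 5 Proof of the Main Result (Theorem 1)

**Proof of Lemma 2.** Add unused variables if necessary, and split the variables into $Dt$ blocks of $b$ bits. Assign $t$ blocks to each coordinate, and let $i(\nu)$ be the coordinate of block $\nu$.

Two blocks *conflict* if they share a coordinate or a clause. Each block conflicts with fewer than $t+bk\Delta$ others. Greedy coloring therefore assigns primes $p_\nu\in(2^{b+1},2^{b+2})$ so that conflicting blocks receive different primes.

Decode $z\in\mathbb Z^D$ by giving block $\nu$ the $b$ lowest bits of $\mathrm{dist}(z_{i(\nu)},p_\nu\mathbb Z)$. All $2^b$ values occur, because $p_\nu>2^{b+1}$. By the Chinese remainder theorem, every assignment is the decoding of a point in $\{0,\dots,B\}^D$.

For a clause that meets the set of blocks $\mathcal V$, define

$$q=\prod_{\nu\in\mathcal V}p_\nu,\qquad a=\sum_{\nu\in\mathcal V}\frac q{p_\nu}\,e_{i(\nu)}.$$

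Then $q\le Q$. The hypothesis on primes implies $k\le2^{b+2}$, so $\|a\|_1\le k2^{(k-1)(b+2)}\le Q$. For each $\nu\in\mathcal V$,

$$a^Tz\equiv(q/p_\nu)\,z_{i(\nu)}\pmod{p_\nu},$$

and $q/p_\nu$ is invertible modulo $p_\nu$.

Let $A$ consist of the integers $s$ for which the residues $(q/p_\nu)^{-1}s\bmod p_\nu$ decode to blocks satisfying the clause. This set is nonempty and $q$-periodic. It is symmetric because decoding is even. An integer point passes $(a,A)$ exactly when its decoding satisfies the clause. There are at most $\Delta Dtb$ clauses, and adding the $D$ coordinate tests completes the construction. ∎

**Parameters.** We may assume $\varepsilon<1/2$. Take $k,\Delta$ from SETH with $\sigma=\varepsilon/5$. For large $n$, put

$$\ell=\log_2(n/r),\qquad\Psi(n)=D\ell,\qquad t=\Big\lceil\frac{4(k+1)}\varepsilon\Big\rceil,\qquad b=\Big\lfloor\frac\ell{t+k+1}\Big\rfloor-2.$$

Here $t$ is constant and $b\to\infty$, so there are enough primes. Lemma 2 thus handles formulas on $N_0=Dtb$ variables, where

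$$(1-\varepsilon/2)\Psi\le N_0\le\Psi.$$

Also $R=2^{(t+k)(b+2)}\le2^{-b-2}n/r$. Together with $K\le D(1+\Delta tb)$, this gives $12KR\le n$ for large $n$.

**The training instance.** Put $\Omega=4KDB$ and $\beta=\omega(K-\frac12)$. For each test $j$ and each $s\in A_j\cap[-R,R]$, include the four samples

$$(\Omega a_j,-s+\omega),\quad(\Omega a_j,-s),\quad(\Omega a_j,-s),\quad(\Omega a_j,-s-\omega)$$

with labels $1,-1,-1,1$. This uses at most $4K(2R+1)\le n$ rows. Fill the remaining rows with zero vectors labeled $1$.

The coordinate tests ensure that $X$ has rank $r$. Each row has norm at most $\Omega Q+R+1\le n^2$, so $\|X\|_F^2\le n^5$.

Apart from the repeated and zero rows, $y$ is the vector that Lemma 1 assigns to $\omega H$, where

$$H(z)=\sum_{j=1}^KT_{A_j\cap[-R,R]}(a_j^Tz).$$

If $\Phi$ is unsatisfiable, (5) gives $\gamma^\circ(y)\le\omega(K-1)<\beta$. The zero network is then optimal, and $p^*=n/2$.

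If $\Phi$ is satisfiable, then $|a_j^Tz^*|\le R$ for all $j$, so $H(z^*)=K$. Since $\|u(z^*)\|\le1+1/(4K)$,

$$\gamma^\circ(y)\ge\omega\big(K-\tfrac14\big)=\beta+\frac1{8Q}\ge\beta+\frac1n.$$

By (4), $p^*\le n/2-n^{-7}/2$. Either task in the theorem therefore decides whether $\Phi$ is satisfiable.

**Running time.** Suppose one of the tasks can be done in time $O(2^{(1-\varepsilon)\Psi})$. Since $D\ge2$, writing down the instance takes time $2^\ell\mathrm{poly}(\Psi)\le2^{\Psi/2}\mathrm{poly}(\Psi)$, which is smaller.

Given a $(k,\Delta)$-formula on $N$ variables, choose the least $n$ with $\Psi(n)\ge N/2$. Admissibility gives $\Psi(n)\le2\Psi(n-1)$ for large $n$, so $\Psi(n)\le N$. A scan finds this $n$ in time $2^{N/2}\mathrm{poly}(N)$.

Enumerate the values of $N-N_0$ variables. Discard the branches that falsify a clause, and apply the reduction to the others. The total time is

$$O\big(2^{N-N_0+(1-\varepsilon)\Psi}\big)\le O\big(2^{N-\varepsilon\Psi/2}\big)\le O\big(2^{(1-\varepsilon/4)N}\big),$$

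which contradicts the choice of $k$ and $\Delta$. ∎

**Proof of Remark 3.3.** Consider a $k$-CNF formula with $F=\mathrm{poly}(N)$ clauses. Take $b=\lceil2\log_2N\rceil$ and $t=\lceil N/(Db)\rceil$. All blocks can now receive distinct primes, so no bound on occurrences is needed. Repeat each coordinate test $F$ times, and build $H$, $X$ and $y$ as above. This takes $n=2^{(1+o(1))N/D}$ samples.

If some coordinate of $z$ is at distance at least $\omega$ from $\mathbb Z$, then $H(z)\le DF$. Otherwise, rounding gives $H(z)\le DF+\mathrm{OPT}$, where $\mathrm{OPT}$ is the largest number of simultaneously satisfiable clauses. A grid point attains this value. Hence $\gamma^\circ(y)/\omega$ is within $1/4$ of $DF+\mathrm{OPT}$, and trying $F$ values of $\beta$ determines $\mathrm{OPT}$. ∎

## 6 Concluding Remarks

Under SETH, the dependence of convex ReLU training on the number of activation patterns belongs to the problem itself. No change of formulation or solver can bring the exponent below $r-1$.

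These are worst-case bounds, and they are consistent with the approximation guarantees for random data of Kim and Pilanci (2024). They also do not exclude a faster constant-factor approximation of $p^*$. The polynomial gap of Theorem 3 concerns the dual constraint, whereas our gap for the objective is inverse polylogarithmic.

## A Appendix

In A.1 and A.2, $D\ge2$ is fixed and we may assume $\varepsilon<1$. We take $k,\Delta$ from SETH with $\sigma=\varepsilon/(2D)$, and $\Phi$ is a $(k,\Delta)$-formula on a large number $N$ of variables. Polynomial bounds may depend on the fixed parameters.

### A.1 Proof of Theorem 2

Apply Lemma 2 with $b=\lceil2\log_2N\rceil$ and $t=\lceil N/(Db)\rceil$. Then $K,Q\le\mathrm{poly}(N)$ and $2^{N/D}\le B\le2^{(1+o(1))N/D}$.

We first make the vectors $a_j$ pairwise nonparallel. Keep the coordinate tests. For each other test in turn, choose $e_i$ not parallel to $a_j$. The $K$ vectors $a_j+hq_je_i$ with $0\le h<K$ have distinct directions and define the same test on $\mathbb Z^D$. Replace $a_j$ by one whose direction is unused. Then replace $Q$ by $KQ$ and update $R$ and $\omega$. Properties 1–3 and (5) still hold.

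**Sites.** For each $j$, choose a coordinate vector $c_j$ not parallel to $a_j$, and put $d_j=a_j+c_j$. We choose $J=2K+1$ distinct integer points $S_0=0,S_j,S_j'$, called *sites*, together with three hyperplanes for each $j$:

- the *wire* has normal $a_j$ and contains exactly the sites $S_0,S_j$;
- the *mask* has normal $c_j$ and contains exactly the site $S_j$;
- the *check* has normal $d_j$ and contains exactly the sites $S_j,S_j'$.

Start with all the wires and proceed in order of $j$. Choose $S_j$ on wire $j$ and off all other existing hyperplanes, with $c_j^T(S_j-S)\ne0$ and $d_j^T(S_j-S)\ne0$ for every earlier site $S$. Add its mask and check. Then choose $S_j'$ on check $j$ and off all other existing hyperplanes.

Each choice must avoid $O(K)$ proper affine subspaces of a hyperplane. That hyperplane contains a known integer point, and its direction space has an integer basis with entries $O(Q)$. A grid of side $O(K)$ in this basis contains a valid choice. The sites can therefore be found in time $\mathrm{poly}(N)$, and their coordinates are bounded by $\mathrm{poly}(N)$.

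Next let $L=2JD$. Choose distinct vectors $g_1,\dots,g_L$ of the form $(1,h,\dots,h^{D-1})$, with integers $1\le h\le L+DJ^2$, such that $g_l^T(S-S')\ne0$ for all distinct sites. This is possible because each pair of sites excludes fewer than $D$ values of $h$. Any $D$ of these vectors are linearly independent. Through each site, draw $L$ *marker* hyperplanes with these normals. Each marker contains only its own site.

**Scales.** Choose integers $\rho_0,\rho,\rho',\Lambda$ as follows. By Cramer's rule, all can be bounded by $R\,\mathrm{poly}(N)$.

- $\rho_0\ge DB+3R+1$ bounds the norm of every $\xi\in\mathrm{span}(a_j,c_j)$ with $|a_j^T\xi|,|c_j^T\xi|\le R$.
- $\rho=\rho_0\max_l\|g_l\|_1$.
- $\rho'\ge\rho$ bounds the norm of every $\xi$ with $|g_l^T\xi|\le2\rho$ for $D$ different indices $l$.
- $\Lambda>2\rho+\rho'\|a\|$ for every normal $a$ above.

Consider one of our hyperplanes, with normal $a$ and a site $S$ on it. If $S'$ is a site off it, then $|a^T(S'-S)|\ge1$, and hence

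$$|\Lambda a^T(S'-S)+a^T\xi|>2\rho\qquad\text{whenever }\|\xi\|\le\rho'.\tag{6}$$

**Samples and labels.** Define

$$Z_j=q_j\{-B,\dots,B\},\qquad A_j'=A_j\cap[-2R,2R],\qquad A_j''=A_j\cap[-3R,3R].$$

Let $\nu_j$ give mass $1/(2B+1)$ to each point of $A_j'$. Its total mass $\kappa_j$ is at most $2Q$. It is at least $1$, since $A_j'$ contains a translate of $Z_j$. Put

$$\Sigma=1+\sum_j\kappa_j,\qquad\lambda=\frac1{4K},\qquad w_{S_0}=1,\qquad w_{S_j}=-1,\qquad w_{S_j'}=1-\kappa_j.$$

Let $\theta_{S_0}=1-\lambda(K-1)$, and let $\theta_S=-(1-\lambda)$ at all other sites. Let $\psi$ be the trapezoidal profile that equals $1$ on $[-\rho,\rho]$ and vanishes outside $[-2\rho,2\rho]$. Each hyperplane receives a signed measure $\pi$ on $\mathbb R$ and a profile $G$:

| Hyperplane | Measure $\pi$ | Profile $G$ |
|---|---|---|
| wire $j$ | $0$ | $\lambda T_{A_j''}$ |
| mask $j$ | $-\mathrm{Unif}(Z_j)$ | $-\lambda T_{Z_j}$ |
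| check $j$ | $-\nu_j$ | $-\lambda T_{A_j'}$ |
| marker at $S$ | $w_S\delta_0$ | $\theta_S\psi/L$ |

The knots of a marker are $\pm\rho,\pm2\rho$. The other hyperplanes have knots $i$ and $i\pm\omega$ for all integers $|i|\le3R$. All knots lie in $[-2\rho,2\rho]$.

For a hyperplane with normal $a$ through $S$, and for each of its knots $s$, include the sample $(\Omega a,-\Lambda a^TS-s)$ with label

$$\sum_{S'\text{ off the hyperplane}}w_{S'}\big(\Lambda a^T(S'-S)-s\big)_++\int(\zeta-s)_+\,d\pi(\zeta).\tag{7}$$

Choose $\Omega\le R\,\mathrm{poly}(N)$ so that $\|u(\Lambda S+\xi)\|\le1+\lambda/(3\Sigma)$ for every site $S$ and all $\|\xi\|\le\rho_0$.

The number of samples satisfies $2^{N/D}\le n\le2^{(1+o(1))N/D}$. The labels have $O(\log n)$ bits, and prefix sums compute all of them in time $n\,\mathrm{poly}(N)$.

**Satisfiable formulas.** We define a finitely supported nonnegative measure $\mu_S$ on $\mathbb R^D$ for each site.

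- $\mu_{S_0}$ is uniform on $\pm z^*$.
- $\mu_{S_j}$ is the law of the vector $\xi\in\mathrm{span}(a_j,c_j)$ for which $a_j^T\xi$ is uniform on $\pm a_j^Tz^*$ and $c_j^T\xi$ is independently uniform on $Z_j$.
- $\mu_{S_j'}$ is obtained by subtracting from $\nu_j$ the law of $d_j^T\xi$ under $\mu_{S_j}$, and mapping the difference into $\mathbb R^D$ by $\zeta\mapsto\zeta d_j/\|d_j\|^2$.

The last measure is nonnegative. Indeed, $d_j^T\xi\in A_j'$ by symmetry and periodicity, and each value has probability at most $1/(2B+1)$. Every $\mu_S$ is symmetric, has mass $|w_S|$, and is supported in the ball of radius $\rho_0$.

Form the network with neurons $u(\Lambda S+\xi)$. Give them output weights $\mu_S(\{\xi\})$ at $S_0$ and $-\mu_S(\{\xi\})$ at the other sites. We check that its outputs are (7).

For a site off a given hyperplane, (6) shows that the ReLU is affine on the support of that site's measure. By symmetry, the site contributes its term in the sum in (7).

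It remains to consider the sites on the hyperplane. On a wire, the two sites have the same law of $a_j^T\xi$ and opposite signs, so they cancel. On a mask or a check, the projected signed measure is $\pi$ by construction. On a marker, $|g_l^T\xi|\le\rho$, so the ReLU is again affine on the support, and symmetry gives the contribution of $w_S\delta_0$.

The total absolute output weight is $\Sigma$. Hence

$$\gamma(y)\le\Sigma+\lambda/3.\tag{8}$$

**Unsatisfiable formulas.** Let $H(z)$ be the sum of $G(a^T(z-\Lambda S))$ over all hyperplanes, and let $v$ be its vector from Lemma 1. We claim that $|H|\le1$.

Suppose first that $z$ is farther than $\rho'$ from every $\Lambda S$. Then fewer than $D$ markers of each site contribute, for a total of at most $JD/L=1/2$ in absolute value. The other terms sum to a number in $[-2K\lambda,K\lambda]\subseteq[-1/2,1/2]$.

Otherwise $z=\Lambda S+\xi$ with $\|\xi\|\le\rho'$. By (6), only the hyperplanes through $S$ contribute, and its markers contribute a number between $0$ and $\theta_S$.

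- At $S_0$, inequality (5) gives $0\le H\le\theta_{S_0}+\lambda(K-1)=1$.
- At $S_j'$, the only other term is the check, so $-1\le H\le0$.
- At $S_j$, the inclusion $A_j'-Z_j\subseteq A_j''$ and the triangle inequality give
$$1-T_{A_j''}(a_j^T\xi)\le\big(1-T_{A_j'}(d_j^T\xi)\big)+\big(1-T_{Z_j}(c_j^T\xi)\big).$$
The wire, mask and check therefore sum to a number in $[-\lambda,\lambda]$, and $|H|\le1$.

This proves the claim, so $\gamma^\circ(v)\le1$.

When we pair $v$ with (7), the terms from sites off a hyperplane vanish, because (6) places them outside the support of its profile. Each hyperplane thus contributes $\int G\,d\pi$. Adding the markers, masks and checks gives

$$v^Ty=\Big(1-\lambda(K-1)+(1-\lambda)\sum_j\kappa_j\Big)+\lambda K+\lambda\sum_j\kappa_j=\Sigma+\lambda.\tag{9}$$

In particular, $\gamma(y)\ge\Sigma+\lambda$.

**Conclusion.** The vector $v$ can be computed without knowing whether $\Phi$ is satisfiable. Let $\beta$ be the largest power of two that is at most $2\lambda/(3\|v\|^2)$.

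If $\Phi$ is satisfiable, (2) and (8) give $p^*\le\beta(\Sigma+\lambda/3)$. If it is not, (3) applied to $\beta v$ and (9) give $p^*\ge\beta(\Sigma+2\lambda/3)$. For both $p^*$ and $\gamma(y)$, the two cases differ by a factor of at least

$$1+\frac\lambda{6\Sigma}\ge1+\frac1{\mathrm{poly}(N)}.$$

Since $N\le D\log_2n$, accuracy $1+(\log n)^{-C}$ separates them for a suitable constant $C$. Time $O(n^{D-\varepsilon})$ would then decide $\Phi$ in time $2^{(1-2\sigma+o(1))N}$, a contradiction. ∎

### A.2 Proof of Theorem 3

We approximate the indicator of satisfying assignments by a polynomial of low degree, and then turn that polynomial into a short sum of plane waves. Fix an integer $b\ge2/\sigma$, and let $\varrho>0$ be a small constant to be chosen last. After adding $O(1)$ unused variables, we may assume $N=Dtb$.

**An approximate indicator.** We use the familiar small-error approximation of OR (Kahn et al., 1996; Buhrman et al., 1999). There are at most $F=\Delta N$ clauses. Put $g=\lceil\varrho^3F\rceil$ and $h=\lceil\varrho F\rceil$. With $C_h$ the Chebyshev polynomial of degree $h$, define

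$$\phi(s)=\frac{C_h\big((F-s)/(F-g)\big)}{C_h\big(F/(F-g)\big)}\prod_{i=1}^g\Big(1-\frac si\Big).$$

Then $\phi(0)=1$ and $\phi(1)=\dots=\phi(g)=0$. For integers $g<s\le F$, the bound $C_h(1+x)\ge\frac12(1+\sqrt{2x})^h$ gives

$$|\phi(s)|\le2(eF/g)^g\big(1+\sqrt{2g/F}\big)^{-h}.$$

The logarithm of the right side, divided by $F$, tends to

$$\varrho^3\ln(e/\varrho^3)-\varrho\ln\big(1+\sqrt{2\varrho^3}\big),$$

which is less than $-\varrho^3$ for small $\varrho$. Thus $|\phi(s)|\le\eta:=2^{-\varrho^3N}$ for all integers $1\le s\le F$.

Let $f:\{-1,1\}^N\to\mathbb R$ be $\phi$ applied to the number of violated clauses. It equals $1$ on satisfying assignments and has absolute value at most $\eta$ elsewhere. Its multilinear expansion has degree at most $\chi N$, where $\chi=3k\Delta\varrho$. Its coefficients have absolute value at most $1$, since $|f|\le1$. Horner's rule computes them in time $\binom N{\le\chi N}\mathrm{poly}(N)$.

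**Reading digits with plane waves.** Put $M=2^b$, $U=(2M)^t$ and $L=\lceil16M/\varrho^3\rceil$. Partition $\mathbb R/\mathbb Z$ into the arcs

$$I_c=\Big[\frac{c-1/4}M,\frac{c+3/4}M\Big),\qquad0\le c<M.$$

Split the variables into blocks of $b$ bits, indexed by $i\le D$ and $l\le t$. Given $z\in\mathbb R^D$, form a random assignment by giving block $(i,l)$ the value $c$ for which

$$z_i/(2M)^l+\zeta_{il}\in I_c.$$

Here the $\zeta_{il}$ are independent, with the Fejér density $L^{-1}(\sin\pi L\zeta/\sin\pi\zeta)^2$ on $[-1/2,1/2]$. Let $W(z)$ be the expectation of $f$ at this assignment.

If $\Phi$ is unsatisfiable, then $|W|\le\eta$ on all of $\mathbb R^D$.

If the block values $c_{il}$ satisfy $\Phi$, take $z_i^*=\sum_l2c_{il}(2M)^{l-1}<U$. Modulo $1$, the number $z_i^*/(2M)^l$ lies in $[c_{il}/M,(c_{il}+\frac12)/M)$. The block is therefore read correctly whenever $|\zeta_{il}|\le1/(4M)$. The density is at most $1/(4L\zeta^2)$, so this fails with probability at most $2M/L\le\varrho^3/8$. It follows that

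$$W(z^*)\ge(1-\varrho^3/8)^N-\eta\ge\eta^{1/4}-\eta.$$

The expectation of a monomial factors over the at most $\chi N$ blocks that it meets. Each factor is a trigonometric polynomial of degree less than $L$ in $z_i/(2M)^l$, with coefficients of modulus at most $1$. Hence

$$W(z)=\sum_\theta c_\theta e^{2\pi\mathrm i\,\theta^Tz},\qquad|c_\theta|\le1,\quad\|\theta\|_\infty\le L.$$

Frequencies may repeat in this sum, and the number of terms is at most

$$E=\binom N{\le\chi N}(2L)^{\chi N}=2^{O(\varrho\log(1/\varrho))N}.$$

**From plane waves to profiles.** We must truncate the waves while keeping their sum small everywhere. Put $V=\lceil EDLU/\eta\rceil$ and

$$\widetilde W(z)=\sum_\theta\mathrm{Re}\big(c_\theta e^{2\pi\mathrm i\,\theta^Tz}\big)\big(1-|\theta^Tz|/V\big)_+.$$

The triangle function is a characteristic function: $(1-|s|/V)_+=\mathbb E\,e^{2\pi\mathrm i\tau s}$, where $\tau$ has density $V\big(\sin(\pi V\tau)/(\pi V\tau)\big)^2$. Therefore

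$$\widetilde W(z)=\mathbb E\,W\big((1+\tau)z\big),$$

and so $\sup|\widetilde W|\le\sup|W|$. Since $|\theta^Tz^*|\le DLU$, we also have $|\widetilde W(z^*)-W(z^*)|\le\eta$.

Each summand of $\widetilde W$ is an $8$-Lipschitz function of $\theta^Tz$ supported in $[-V,V]$. Interpolate it linearly on a dyadic grid whose spacing lies between $\eta/(32E)$ and $\eta/(16E)$. Use zero at the endpoints, and dyadic values accurate to $\eta/(2E)$ at the other grid points. The resulting profiles sum to a function $H$ with $|H-\widetilde W|\le\eta$ everywhere.

Apply Lemma 1 with $\Omega=DU$, so that $\|u(z^*)\|\le2$. This gives

$$\gamma^\circ(v)\le2\eta\quad\text{if $\Phi$ is unsatisfiable},\qquad\gamma^\circ(v)\ge\tfrac12\big(\eta^{1/4}-3\eta\big)\quad\text{if it is satisfiable}.$$

**Conclusion.** The number of samples is $n=O(E^2V/\eta)=O(UE^3/\eta^2)$, where $U=2^{(1+1/b)N/D}$. For small enough $\varrho$, this gives $n\le2^{(1+\sigma)N/D}$. All entries have $O(N)=O(\log n)$ bits, and the instance can be computed in time $2^{(1+\sigma)N/D}\mathrm{poly}(N)$.

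The two cases differ by a factor of at least $\eta^{-1/2}\ge n^{\varrho^3/2}$. An $n^\delta$-approximation with $\delta=\varrho^3/5$ therefore decides $\Phi$. If it ran in time $O(n^{D-\varepsilon})$, the total time would be

$$O\big(2^{(1+\sigma)(1-2\sigma)N}\big)\le O\big(2^{(1-\sigma)N}\big),$$

a contradiction. ∎

### A.3 Evaluating the dual constraint

We recall the standard enumeration behind Remark 3.1, for $X$ of fixed rank $r\ge3$. On each closed face $\mathcal F$ of the arrangement of hyperplanes $x_i^\perp$, we have $v^T(Xu)_+=g_{\mathcal F}^Tu$ for a unique $g_{\mathcal F}\in\mathrm{span}\,\mathcal F$.

If $\gamma^\circ(v)>0$, a maximizing unit vector lies in the relative interior of some face $\mathcal F$. It is a critical point of $g_{\mathcal F}^Tu$ on the unit sphere of $\mathrm{span}\,\mathcal F$, so it equals $\pm g_{\mathcal F}/\|g_{\mathcal F}\|$. Hence

$$\gamma^\circ(v)=\max\big\{\|g_{\mathcal F}\|:g_{\mathcal F}\in\mathcal F\text{ or }-g_{\mathcal F}\in\mathcal F\big\}.$$

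The arrangement has projective dimension $r-1$, so its faces and incidences can be constructed in $O(n^{r-1})$ operations (Edelsbrunner et al., 1986). After grouping the samples that define the same hyperplane, the gradients on adjacent regions differ by one precomputed vector. Each $g_{\mathcal F}$ is a projection of the gradient on an incident region, and membership in $\mathcal F$ is checked against its facets. The total work is $O(n^{r-1})$.

### A.4 General loss functions

Replace the squared loss by $\sum_i\mathcal L(y_i\hat y_i)$, where $\mathcal L$ is convex and differentiable at $0$, with $\mathcal L'(0)=-c$ for a rational $c>0$. Convexity bounds the objective below by

$$n\mathcal L(0)-c\,y^T\hat y+\beta\gamma(\hat y).$$

The zero network is therefore optimal if $c\gamma^\circ(y)\le\beta$. Otherwise, a neuron attaining $\gamma^\circ(y)$ with a small output weight lowers the objective. Multiplying $\beta$ by $c$ in Section 5 thus gives the same lower bound for the optimality test. The hinge loss has $c=1$, and the logistic loss has $c=1/2$.
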